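# Identifiability of Analytic Regime-Switching Models from a Single Piecewise Linear Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability results for deep regime-switching models assume that an observation determines the latent state, at least locally. This fails whenever there are fewer measured quantities than latent variables. We prove that the corners of a piecewise linear decoder can replace this assumption. For Switching Dynamical Systems (SDSs) with analytic multi-lag Gaussian dynamics, the law of one noisy scalar channel determines the latent dimension, the lag, the number of regimes, the regime transitions, the decoder and the noise law. The only ambiguities are an affine change of latent coordinates, a relabelling of regimes and a shift between decoder and noise. The dynamics need not be generic: it suffices that finitely many explicit matrices are invertible. The decoder conditions hold for almost every two-layer Leaky ReLU network with more hidden units than latent variables. Latent causal graphs are identified as a corollary, and a nonparametric version covers non-Gaussian transitions. The corresponding statement for linear decoders is false.

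## 1 Introduction

A learned regime or latent causal graph can be interpreted only if the data distribution determines it. Balsells-Rodas et al. (2026a) prove such a guarantee for multi-lag SDSs with analytic Gaussian transitions and a piecewise linear decoder $f:\mathbb R^m\to\mathbb R^n$. Like Kivva et al. (2022), they invert $f$ on an open set and continue the latent density analytically. This requires $n\ge m$.

When $n<m$, no open set admits an inverse. Each observation leaves a continuum of possible states, and fresh noise enters all $m$ directions at every step. In the linear Gaussian case, different causal systems then produce the same data (Remark 4).

We show that a decoder with corners behaves differently, even for $n=1$. Where linear pieces $\ell_1,\dots,\ell_J$ meet, the centred output $g$ satisfies
$$\textstyle\prod_j\big(g-\ell_j(u)\big)=0.$$
The corner leaves a singularity in the observed distribution, and this relation can be detected in the way the singularity depends on the past and the future. The coefficients of the relation are symmetric polynomials in $\ell_1(u),\dots,\ell_J(u)$. They act as additional sensors, and together they determine the latent coordinates. The same relation shows that the past and the future are informative enough for this argument, so we need no completeness assumption.

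Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the results, and the appendices contain the proofs.

**Why the number of channels matters in practice.** Electrodes, price indices and vegetation indices are summaries of much larger systems. The requirement $n\ge m$ is therefore a strong claim about an unknown latent dimension. Our results identify that dimension and impose no relation between it and the number of sensors.

## 2 Related Work

Balsells-Rodas et al. (2024, 2026a) combine finite mixture theory (Yakowitz and Spragins, 1968) with weakly injective piecewise linear decoders. Subsequent work treats recurrent switching with diffeomorphic emissions (Balsells-Rodas et al., 2026b), observed switching processes with exponential family transitions (Hulsman et al., 2026), and smooth injective emissions (Tolle et al., 2026).

Injectivity has been weakened in several ways. Wu (2026) allows finite-to-one piecewise affine maps between spaces of equal dimension, under a Gaussian mixture prior. Chen et al. (2024) assume that a window of observations determines the state. Gao and Sick (2026) allow partial views, provided that a full view sometimes occurs.

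Takens (1981) reconstructs generic deterministic dynamics from a scalar signal. In the stochastic extension of Stark et al. (2003), the embedding depends on the noise realisation. Hu and Shum (2012) identify latent Markov models by assuming that certain integral operators are injective. Anderson and Ghurye (1977) identify Gaussian parameters from the law of a maximum, an early use of a piecewise linear read-out.

We borrow three ideas. Comparing spaces of forward and backward messages comes from realisation theory (Blackwell and Koopmans, 1957; Kalman, 1963). Vertex expansions of polyhedral integrals are due to Brion (1988) and Barvinok (1993). Removing unknown noise through the zeros of characteristic functions follows Gassiat et al. (2020) and Hälvä et al. (2021). The new ingredient is the use of the corner relation in Lemmas 9 and 11.

**Positioning.** The results go beyond this literature in three respects.

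- **Any number of channels.** The observations need not determine the state, even up to finitely many choices.
- **Explicit conditions on the dynamics.** In the Gaussian case, nondegeneracy amounts to $K+1$ nonzero determinants per vertex of the decoder.
- **Unknown orders and noise.** The latent dimension, lag, number of regimes and observation noise law are all identified.

## 3 Background

### 3.1 Switching Dynamical Systems

The latent variables are $z_t\in\mathbb R^m$ for $t\ge1$, and the regimes are $s_t\in[K]$ for $t\ge M$. The $k$th entry of the row vector $\pi(z_{1:M})$ is the joint density of $z_{1:M}$ and $s_M=k$.

For $t>M$, put $w=(z_{t-M},\dots,z_{t-1})$. Given the past, with $s_{t-1}=k$, the joint density of $z_t$ and $s_t=l$ is the $(k,l)$ entry of a matrix $p(w;z_t)$. A *Gaussian SDS* has
$$p(w;z)_{kl}=Q_{kl}(w)\,\mathcal N\big(z\mid\mu_l(w),\Sigma_l\big),\tag{1}$$
where $Q(w)$ is a stochastic matrix and $\Sigma_l\succ0$. Constant $Q$ gives Markov switching, and nonconstant $Q$ gives recurrent switching. The observations are
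$$x_t=y_t+\varepsilon_t,\qquad y_t=f(z_t)\in\mathbb R^n.\tag{2}$$
The $\varepsilon_t$ are i.i.d. and independent of the latent process. Their law is unknown and unrestricted.

### 3.2 Piecewise Linear Decoders

Throughout, $f$ is continuous and affine on each cell of a finite polyhedral complex that covers $\mathbb R^m$. No cell contains a whole line, so the complex has vertices.

For a full-dimensional pointed polyhedral cone $C\subset\mathbb R^d$, put
$$L_C(\eta)=\int_Ce^{\eta\cdot u}\,du .$$
Triangulating $C$ shows that $L_C$ extends to a rational function, homogeneous of degree $-d$. It has poles only where $\eta$ vanishes on an edge of $C$.

Let $g=\zeta\cdot f$ with $\zeta\in\mathbb R^n$. At a vertex $v$, let $C_1,\dots,C_J$ be the tangent cones of the adjacent full-dimensional cells, and let $\ell_1,\dots,\ell_J$ be the linear parts of $g$ on them. Define
$$G_v(\eta)=\sum_{j=1}^JL_{C_j}(\ell_j+\eta).$$

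**Definition 1.** The decoder $f$ is *regular* if the following hold for almost every $\zeta$.

- **(f1)** $g$ is nonconstant on each edge and takes distinct values at distinct vertices.
- **(f2)** At each vertex, the $\ell_j$ are distinct and span the dual space, and no linear map other than the identity permutes them.
- **(f3)** At each vertex, $G_v$ agrees near $0$ with a nonzero multiple of the moment generating function of a probability density.

**Proposition 2.** For all $m,n\ge1$ and almost every choice of weights, the following decoders are regular:

1. Leaky ReLU networks $a_0+\sum_{j=1}^Ha_j\max\{w_j\cdot z+b_j,\ \gamma(w_j\cdot z+b_j)\}$, with $0<\gamma<1$ and $H>m$;
2. maxout networks $\sum_{j=1}^Ha_j\max_{i\le k_j}(w_{ji}\cdot z+b_{ji})$, with $\sum_j(k_j-1)\ge m$.

The proof is in Appendix C. The first architecture is used in the synthetic and financial experiments of Balsells-Rodas et al. (2026a). Every continuous piecewise linear map has the second form for some weights (Goodfellow et al., 2013).

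## 4 Identifiability Analysis

### 4.1 Identifiable Switching Dynamical Systems

A *strip* is a complex domain of the form $\{|\mathrm{Im}\,w|<\delta\}$. We use three assumptions on the dynamics.

- **(m1) Distinct regimes.** The pairs $(\mu_k,\Sigma_k)$ are distinct. Each regime has positive probability at some time $t>M$.
- **(m2) Analyticity.** The functions $\pi,\mu_k,Q$ extend holomorphically to a strip, on which $|\pi|\le Ce^{-c|w|^2}$, $|\mu_k|\le C(1+|w|)$ and $|Q|\le C$. The density of $z_{1:M}$ is positive.
- **(m3) Full rank at corners.** For each vertex $v$ of $f$, the matrices $Q$ and $\partial\mu_k/\partial z_{t-M}$, $k\in[K]$, are invertible at $w=(v,\dots,v)$.

Assumption (m2) allows Gaussian mixture initial laws. It also allows mean networks with Softplus, GELU, tanh or cosine activations, since these have bounded derivatives on a strip. If none of the determinants in (m3) vanishes identically in $v$, then (m3) holds for almost every translate of the decoder.

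**Theorem 3 (Identifiability from any number of channels).** Consider two Gaussian SDSs that satisfy (m1)–(m3) and have regular decoders. Mark the second with tildes. If $(x_t)_{t\ge1}$ and $(\tilde x_t)_{t\ge1}$ have the same law, then
$$(m,M,K)=(\tilde m,\tilde M,\tilde K).$$
Moreover, there are an invertible affine map $A$ and a vector $c\in\mathbb R^n$ such that:

1. $(A\tilde z_t)_{t\ge1}$ has the law of $(z_t)_{t\ge1}$;
2. $\tilde f=f\circ A+c$, and $\tilde\varepsilon_t$ has the law of $\varepsilon_t-c$;
3. after changing coordinates by $A$ and relabelling regimes, $(\tilde\mu_k,\tilde\Sigma_k)=(\mu_k,\Sigma_k)$ for all $k$;
4. if $Q$ and $\tilde Q$ are constant, they agree under this relabelling.

*Proof sketch.* The full proof is in Appendices A and B.

1. The high-frequency expansion of the observed characteristic function contains one series for each corner. It pairs the Taylor series of a forward message with that of a backward message.
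2. By (m3), a dimension count shows that the forward messages and their orthogonal complement together fill the space of vector power series. The corner relation forces the resulting projection to commute with multiplication by latent coordinates.
3. The corner relation can now be transferred from one model to the other. This matches their linear pieces and then their latent densities.
4. Gaussianity gives a completeness property, which identifies the noise and the whole decoder.

Individual states generally cannot be recovered when $n<m$. Theorem 3 identifies the mechanism, and hence the posterior distribution of the states given the data.

**Remark 4 (Corners and full rank are needed).** Let $K=M=1$, $m=2$ and $\mu(z)=Dz$, where $D=\mathrm{diag}(d_1,d_2)$ and $0<d_1<d_2<1$. For small $\eta$, take the stationary Gaussian process with covariance
$$S_\eta=I+\eta\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$$
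and innovation covariance $S_\eta-DS_\eta D$. The linear output $z^{(1)}+z^{(2)}$ has autocovariance $d_1^k+d_2^k$ for every $\eta$. An affine equivalence must commute with $D$, so it is diagonal and cannot carry $S_0$ to $S_\eta$ for $\eta\ne0$. Thus Theorem 3 fails for linear decoders.

It also fails without (m3). If $z^{(2)}_t$ is an independent i.i.d. coordinate and $f=f_1(z^{(1)})+f_2(z^{(2)})$, then the second term can be absorbed into the noise.

### 4.2 Nonparametric Identifiability

For a general kernel $p$, let $P_T(z_{1:T})$ be the ordered matrix product of $p(z_{t-M:t-1};z_t)$ over $M<t\le T$. Write $P(z;z')=P_{2M}(z,z')$ for the kernel between consecutive windows of length $M$.

Call a square matrix of power series $P(u;u')$ *nondegenerate* if, for every $e$, the coefficient matrix
$$\big([u^au'^b]\,P_{kl}\big)_{(a,k),(b,l)},\qquad |a|,|b|\le e,$$
is invertible. The assumptions become:

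- **(a1)** For each $T\ge M$, the density of $z_{1:T}$ is positive, and $\pi$ and $P_T$ extend holomorphically to a strip on which
$$|\pi P_T|\le Ce^{-c|z_{1:T}|^2},\qquad |P_T|\le Ce^{C|z_{1:M}|^2-c|z_{M+1:T}|^2}.$$
The strip and the constants may depend on $T$.
- **(a2)** For each vertex $v$, the Taylor series of $P$ at $(v,\dots,v)$ is nondegenerate.

**Theorem 5 (Nonparametric identifiability).** Suppose that two models satisfy (a1)–(a2), have regular decoders, and give the same law to $(y_t)_{t\ge1}$. Then $m=\tilde m$ and $M=\tilde M$, and $(A\tilde z_t)_{t\ge1}$ has the law of $(z_t)_{t\ge1}$ for some invertible affine map $A$.

### 4.3 Regime-Dependent Causal Graphs

The graph of regime $k$ has an edge $z^{(i)}_{t-r}\to z^{(j)}_t$ when $\partial\mu_k^{(j)}/\partial z^{(i)}_{t-r}\not\equiv0$. The variance condition of Kivva et al. (2022) and Balsells-Rodas et al. (2026a) now suffices with a single channel.

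**Corollary 6.** In Theorem 3, suppose that all covariances are diagonal. Suppose also that the ratios $(\Sigma_k)_{ii}/(\Sigma_l)_{ii}$, $i\in[m]$, are distinct for some regimes $k,l$. Then $A$ consists of a permutation, a scaling and a translation. The regime-dependent graphs agree up to permutations of regimes and nodes.

*Proof.* The linear part of $A$ conjugates $\tilde\Sigma_k\tilde\Sigma_l^{-1}$ to $\Sigma_k\Sigma_l^{-1}$. Both matrices are diagonal with simple spectrum, so it permutes the coordinate axes. Such a map preserves the zero pattern of every Jacobian up to that permutation. ∎

## 5 Conclusions

One channel with corners identifies an analytic switching system of any dimension. Piecewise linearity thus supplies information about directions that the decoder does not resolve.

The results have several limits. They use the law of the whole sequence and give no finite horizon or estimation rate. Both models must satisfy the assumptions. Condition (m3) requires an invertible switching matrix and full rank at the oldest lag, neither of which is needed for weakly injective decoders. History-dependent covariances are covered only through (a2). Finally, we have not verified (f3) for deep ReLU architectures.

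## Appendix A. Proof of Theorem 5

**Notation.** Formal power series carry their usual complete topology: a sequence tends to zero when its order of vanishing tends to infinity. We write $\mathrm{jet}_e$ for truncation at degree $e$, and $F^{(e)}$ for the homogeneous part of degree $e$. A series lies in the closure of a subspace exactly when each of its jets is a jet of an element of that subspace. Finite-dimensional subspaces are closed.

### A.1 Corner expansions

Let $h:\mathbb R^d\to\mathbb R$ be piecewise linear as in Section 3.2, and nonconstant on each edge. At a vertex $o$, denote the tangent cones by $C$ and the linear parts by $\ell_C$. For a tuple $F=(F_C)$ of power series in $u=z-o$, define
$$\tau(F^{(e)})=\sum_C\big(F_C^{(e)}(\partial)L_C\big)(\ell_C),\qquad
\mathcal T_o(F)=\sum_{e\ge0}\tau(F^{(e)})\,(\mathrm i\lambda)^{-d-e}.$$
A single series is regarded as a tuple with equal entries.

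**Lemma 7.**

(i) If $F$ agrees on each cell with a Schwartz function, then, to all orders as $\lambda\to\infty$,
$$\int Fe^{\mathrm i\lambda h}\,dz\sim\sum_oe^{\mathrm i\lambda h(o)}\,\mathcal T_o(F).$$

(ii) Suppose that the $\ell_C$ at $o$ are distinct. For each $e$ there is an $N$ with the following property: if $\mathcal T_o(\varphi F)=O(\lambda^{-N})$ for all polynomials $\varphi$, then $\mathrm{jet}_eF_C=0$ for all $C$. In particular, $\mathcal T_o(\varphi F)=0$ for all $\varphi$ implies $F=0$.

*Proof.* (i) Fix a cell, with linear part $\ell$. Each face $B$ of positive dimension contains an edge, so the orthogonal projection of $\ell$ onto the direction of $B$ is nonzero. Rescale it to a vector $\nu_B$ with $\ell(\nu_B)=1$. The divergence theorem gives
$$\mathrm i\lambda\int_BFe^{\mathrm i\lambda h}=\sum_{B'}(\nu_B\cdot n_{B'})\int_{B'}Fe^{\mathrm i\lambda h}-\int_B(\partial_{\nu_B}F)e^{\mathrm i\lambda h},$$
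where $B'$ runs over the facets of $B$, with outer normals $n_{B'}$.

After $N$ iterations, the terms that have not reached a vertex are $O(\lambda^{-N})$. Those that reach $o$ after $d+e$ steps sum to $e^{\mathrm i\lambda h(o)}(\mathrm i\lambda)^{-d-e}D_eF(o)$. Here $D_e$ is a homogeneous differential operator of order $e$. It depends only on the tangent cone $C$ and, rationally, on $\ell$.

To compute $D_e$, run the same recursion on $C$ with $\mathrm i\lambda$ replaced by $1$, with $\ell$ negative on $C\setminus\{0\}$, and with $F$ a homogeneous polynomial of degree $e$. The recursion terminates and gives
$$D_eF=\int_CFe^{\ell}=(F(\partial)L_C)(\ell).$$
Both sides are rational in $\ell$, which proves (i).

(ii) For a polynomial $F$, put $G_C[F](\eta)=(F(\partial)L_C)(\ell_C+\eta)$. This continues a shifted Laplace transform of $F1_C$, so it is nonzero when $F\ne0$. We claim that $\sum_CG_C[F_C]=0$ forces all the polynomials $F_C$ to vanish.

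Take a nontrivial relation with the fewest nonzero terms. It has at least two, and we let $C_0$ index one of them. For $F$ homogeneous of degree $e$, Euler's identity gives
$$\big((\ell_{C_0}+\eta)\cdot\partial_\eta+d+k\big)G_C[F]=G_C\big[(\ell_{C_0}-\ell_C)F+(k-e)F\big].$$
Apply these operators for $k=0,\dots,\deg F_{C_0}$. They remove the term $C_0$. They multiply the top-degree part of every other $F_C$ by a power of the nonzero form $\ell_{C_0}-\ell_C$. This gives a shorter nontrivial relation, and the claim follows.

Now let $F$ be a nonzero homogeneous tuple. As $\varphi$ runs over monomials, the numbers $\tau(\varphi F)$ are the derivatives of $\sum_CG_C[F_C]$ at $0$, so one of them is nonzero. By finite dimensionality, monomials of degree at most some $k(e)$ suffice for all homogeneous tuples of degree at most $e$. Applying this to the lowest-order part of a general tuple proves (ii), with $N=d+e+k(e)+1$. ∎

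The coefficient of each $e^{\mathrm i\lambda r}\lambda^{-k}$ in such an expansion is unique, because a nonzero trigonometric polynomial cannot tend to zero.

### A.2 Windows and messages

Choose $\zeta$ so that (f1)–(f3) hold in both models. For a window $z=(z_1,\dots,z_M)$, put
$$h(z)=\sum_{i=1}^M\kappa_i\,g(z_i).$$
Choose the $\kappa_i>0$ so that distinct tuples of vertex values of $g$ and $\tilde g$, of any common length up to $\max(M,\tilde M)$, have distinct weighted sums. Lemma 7 applies to $h$ on the product complex, and each vertex has its own frequency.

Fix a vertex $v$. Put $o=(v,\dots,v)$, $u=z-o$, $R=\mathbb R[[u]]$ and $\mathcal T=\mathcal T_o$. On single polynomials, $\tau$ has generating function $\prod_i\kappa_i^{-m}G_v(\eta_i/\kappa_i)$. By (f3), it is a nonzero multiple of integration against a probability density. Hence
$$\tau(\varphi\cdot\varphi)\ne0\quad\text{for every nonzero homogeneous real polynomial vector }\varphi.\tag{3}$$

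Put $g_i=g(z_i)-g(v)$, and define $c_k$ by $\prod_j(X-\ell_j)=\sum_{k=0}^Jc_kX^{J-k}$. On each cone at $o$, $g_i$ equals one of the $\ell_j(u_i)$. This gives the *corner relation*
$$\sum_{k=0}^Jg_i^{J-k}\,c_k(u_i)=0\quad\text{on every cone.}\tag{4}$$

Write $\ell=(\ell_1,\dots,\ell_J)$ and $E=\ell(\mathbb R^m)\subset\mathbb R^J$. By (f2), $\ell$ is injective, and $\sigma E\ne E$ for every coordinate permutation $\sigma\ne\mathrm{id}$.

**Lemma 8.** Let $U$ be a continuous $\mathbb R$-linear map from a submodule of $R^K$ to $R^{K'}$. If $U$ commutes with multiplication by all $c_k(u_i)$, then $U$ is $R$-linear.

*Proof.* Up to sign, the $c_k$ are the elementary symmetric polynomials in $\ell$. So $U$ commutes with every symmetric polynomial in $\ell(u_i)$.

Put $\Delta(w)=\prod_{\sigma\ne\mathrm{id}}\mathrm{dist}(w,\sigma E)^2$. This polynomial does not vanish identically on $E$. For $w\in E$ and any polynomial $\psi$,
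$$\sum_\sigma\Delta(\sigma w)\psi(\sigma w)=\Delta(w)\psi(w).$$
Let $\delta=\Delta(\ell(u_i))$, and let $\xi$ be a coordinate of $u_i$. Since $\ell$ is injective, the identity shows that both $\delta$ and $\delta\xi$ are symmetric polynomials in $\ell(u_i)$. Therefore
$$\delta\,U(\xi\alpha)=U(\delta\xi\alpha)=\delta\xi\,U\alpha .$$
Cancel $\delta$. Thus $U$ commutes with all polynomials, and by continuity with all of $R$. ∎

A *test* is a real measurable function of finitely many variables with at most exponential growth. Complex tests are split into real and imaginary parts. For $t_0,N\ge0$, let $\mathcal A_{t_0,N}$ be the space of finite formal sums, over times $t\ge t_0+NM$, of tests
$$a\big(y_{1:t_0},\ z_{t_0+1:t_0+NM},\ y_{t_0+NM+1:t}\big).$$
Thus $\mathcal A_{0,0}$ uses only the signal $y$.

For such a past test at time $t$, and a test $b$ of the signal after time $t+M$, define the messages
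$$\alpha_a(z)_k\,dz=\mathbb E[a;\ z_{t+1:t+M}\in dz,\ s_{t+M}=k],$$
$$\beta_b(z)_k=\mathbb E[b\mid z_{t+1:t+M}=z,\ s_{t+M}=k].$$
Extend $\alpha_a$ linearly in $a$, and put $\rho_{a,b}=\alpha_a\cdot\beta_b$. By time homogeneity, $\beta_b$ does not depend on $t$. For constant tests, $\beta_1=\mathbf 1$ and $\rho_{1,1}$ is a positive probability density.

By (a1), the messages are real analytic. By (a1) and Cauchy's estimates, $\rho_{a,b}$ is Schwartz. The same holds for the Taylor coefficients of $\alpha_a(z)P(z;z')$ in $z'$, and of $P(z;z')\beta_b(z')$ in $z$, as functions of the remaining variable. We identify messages with their Taylor series at $o$.

Below, $q$ denotes a polynomial in $g_1,\dots,g_M$. We have
$$\mathbb E\big[a\,q\,e^{\mathrm i\lambda h}\,b\big]=\int q\,\rho_{a,b}\,e^{\mathrm i\lambda h}\,dz,\tag{5}$$
and the series at frequency $h(o)$ in its expansion is $\mathcal T(q\rho_{a,b})$.

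### A.3 The messages form modules

Fix one of the spaces $\mathcal A_{t_0,N}$. Let $\mathcal V$ and $\mathcal B$ be the closures in $R^K$ of the forward and backward messages, respectively. Define the closed subspace
$$\mathcal W=\{\beta\in R^K:\ \mathcal T(q\,\alpha\cdot\beta)=0\text{ for all }q\text{ and all }\alpha\in\mathcal V\}.$$

**Lemma 9.** The spaces $\mathcal V,\mathcal W,\mathcal B$ are $R$-submodules. Moreover, $R^K=\mathcal V\oplus\mathcal W$, and $\alpha\cdot\beta=0$ for all $\alpha\in\mathcal V$ and $\beta\in\mathcal W$.

*Proof.* **Step 1: invariance.** Let $\mathcal D$ be the span of the functionals that send $\beta$ to a coefficient of $\mathcal T(q\,\alpha_a\cdot\beta)$. Each depends on a finite jet of $\beta$, and their common kernel is $\mathcal W$.

Appending the factor $qe^{\mathrm i\lambda h}$ to the test $a$ gives the forward message
$$z'\mapsto\int q\,e^{\mathrm i\lambda h(z)}\,\alpha_a(z)P(z;z')\,dz .$$
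For every $\lambda$, its $e$-jet lies in the complexification of $\mathrm{jet}_e\mathcal V$. Hence so does every coefficient in the expansion of that jet. Writing $DP$ for the result of applying $D$ to the columns of $P(\,\cdot\,;u')$, we obtain
$$DP\in\mathcal V\qquad\text{for all }D\in\mathcal D.$$

**Step 2: dimension count.** Let $d_e=\dim\mathrm{jet}_eR^K$. The space $R^K$ is the algebraic dual of the space of finite-order functionals. Consequently every finite-order functional that vanishes on $\mathcal W$ lies in $\mathcal D$. Those of order at most $e$ form a space of dimension $d_e-\dim\mathrm{jet}_e\mathcal W$.

By (a2), the map $D\mapsto\mathrm{jet}_e(DP)$ is injective on this space. Step 1 then gives
$$\dim\mathrm{jet}_e\mathcal V+\dim\mathrm{jet}_e\mathcal W\ge d_e .$$

Suppose that $\alpha\in\mathcal V$ and $\beta\in\mathcal W$ have the same nonzero $e$-jet. They then share a lowest-order part $\varphi$. The leading coefficient of $\mathcal T(\alpha\cdot\beta)=0$ is $\tau(\varphi\cdot\varphi)$, which contradicts (3).

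The two jet spaces are therefore complementary for every $e$. Passing to the limit gives $R^K=\mathcal V\oplus\mathcal W$, with a continuous projection $\Pi$ onto $\mathcal V$.

**Step 3: the corner relation.** Fix $i$ and $\alpha\in R^K$, and abbreviate $c_k=c_k(u_i)$. By (4),
$$F:=\sum_kg_i^{J-k}\,\Pi(c_k\alpha)=-\sum_kg_i^{J-k}\,(1-\Pi)(c_k\alpha).$$
The first expression gives $\mathcal T(F\cdot\beta)=0$ for $\beta\in\mathcal W$, and the second gives it for $\beta\in\mathcal V$. It thus holds for all $\beta\in R^K$. By Lemma 7(ii), $F=0$ on every cone.

It follows that the polynomial
$$\sum_kX^{J-k}\big(\Pi(c_k\alpha)-c_k\Pi\alpha\big)$$
has the $J$ distinct roots $\ell_j(u_i)$. Its degree is less than $J$, and $R$ is an integral domain, so it is zero. By Lemma 8, $\Pi$ is $R$-linear, and hence $\mathcal V$ and $\mathcal W$ are submodules.

For $\alpha\in\mathcal V$ and $\beta\in\mathcal W$, we now have $\mathcal T(\varphi\,\alpha\cdot\beta)=0$ for every $\varphi$. Hence $\alpha\cdot\beta=0$.

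Finally, prepending $qe^{\mathrm i\lambda h}$ to $b$ gives the backward message $\int P(z;z')\,q\,e^{\mathrm i\lambda h(z')}\beta_b(z')\,dz'$. Nondegeneracy is preserved by transposition, so the same three steps show that $\mathcal B$ is a submodule. ∎

### A.4 The lag

**Lemma 10.** $M=\tilde M$.

*Proof.* Suppose that $M<\tilde M$, and fix a vertex $\tilde v$. For $a\in\mathcal A_{0,0}$, consider $\mathbb E[ae^{\mathrm i\lambda h}b]$ with a window of length $M$. Let $B(a,b)$ be its coefficient of order $(\mathrm i\lambda)^{-\tilde mM}$ at frequency $\tilde g(\tilde v)\sum_{i\le M}\kappa_i$.

In the first model, $B$ depends on $a$ only through a fixed finite jet of $\alpha_a$. So $B(a,\cdot)=0$ for all $a$ in a subspace $\mathcal A'$ of finite codimension.

In the second model, split the window coordinates as $(u,w)$, where $u$ covers the first $M$ times. Take $b=e^{\mathrm i\lambda'h'}b_0$. Here $h'$ is the weighted output on the remaining $\tilde M-M$ times, and $b_0$ is a test of later times. Then $B(a,b)$ is a nonzero multiple of
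$$\int\tilde\rho_{a,b_0}(0,w)\,e^{\mathrm i\lambda'h'}\,dw .$$

For $a\in\mathcal A'$, expand this in $\lambda'$. Writing $\mathcal T_w$ for the corner series in the variables $w$, we get
$$\mathcal T_w\big((\tilde\alpha_a\cdot\beta)(0,w)\big)=0\qquad\text{for all }\beta\in\tilde{\mathcal B}.$$
By Lemma 9 we may take $\beta=\varphi(w)\mathbf 1$. Lemma 7(ii) then gives $\tilde\rho_{a,1}(0,w)=0$.

The series $\tilde\rho_{a,1}(0,w)$, for $a\in\mathcal A_{0,0}$, therefore form a finite-dimensional space. But $\tilde{\mathcal V}$ is a module, so the closure of this space contains every multiple of the unit $\tilde\rho_{1,1}(0,w)$. This is a contradiction. ∎

### A.5 The latent law

The series $\mathcal T(\rho_{1,1})$ has leading coefficient $\tau(1)\rho_{1,1}(o)\ne0$. The same frequency must therefore occur in the second model. By the choice of the $\kappa_i$, it comes from a point $(\tilde v,\dots,\tilde v)$ with $\tilde g(\tilde v)=g(v)$. We expand the second model there.

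**Lemma 11.** Suppose that $(y_{1:t_0},z_{t_0+1:t_0+NM},y_{>t_0+NM})$ has the same law in both models. Then $m=\tilde m$, and an affine change of the second model's latent coordinates gives $\tilde v=v$ and $\{\tilde\ell_j\}=\{\ell_j\}$. In any such coordinates, $\rho_{a,b}=\tilde\rho_{a,b}$ for all $a\in\mathcal A_{t_0,N}$ and all $b$.

*Proof.* By (5),
$$\mathcal T(q\rho_{a,b})=\tilde{\mathcal T}(\tilde q\tilde\rho_{a,b}),\tag{6}$$
where $\tilde q$ is the same polynomial evaluated at $\tilde g_1,\dots,\tilde g_M$.

**Step 1: transfer of relations.** Fix finitely many polynomials $q_k$. Suppose that tests $a_{k,\nu}$ satisfy
$$F_\nu=\sum_kq_k\alpha_{a_{k,\nu}}\to0\quad\text{on every cone as }\nu\to\infty.$$
Define $\tilde F_\nu$ from the same tests in the second model.

By (6), $\tilde{\mathcal T}(\tilde F_\nu\cdot\tilde\beta_b)=O(\lambda^{-N_\nu})$, where $N_\nu\to\infty$ independently of $b$. The same bound holds with $\tilde\beta_b$ replaced by any element of $\tilde{\mathcal B}$. By Lemma 9, this includes $\varphi\tilde\beta_b$ for every polynomial $\varphi$. Lemma 7(ii) gives
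$$\tilde F_\nu\cdot\tilde\beta_b\to0\quad\text{on every cone.}$$

With a single term and $q=1$, this shows that $\alpha_a\mapsto\tilde\rho_{a,b}$ is well defined and continuous. It extends to a continuous linear map $U_b:\mathcal V\to\tilde R$.

For $\alpha\in\mathcal V$, each $c_k(u_i)\alpha$ lies in $\mathcal V$ by Lemma 9. Approximate these series by messages and apply the preceding argument to (4). We obtain
$$\sum_{k=0}^J\tilde\ell_j(\tilde u_i)^{J-k}\,U_b\big(c_k(u_i)\alpha\big)=0,\qquad j=1,\dots,\tilde J.$$
Since $U_1\alpha_1=\tilde\rho_{1,1}\ne0$, counting roots gives $\tilde J\le J$. Exchanging the models gives equality. Counting roots as in Lemma 9 now yields
$$U_b\big(c_k(u_i)\alpha\big)=\tilde c_k(\tilde u_i)\,U_b\alpha.\tag{7}$$

**Step 2: the coordinates.** The symmetric polynomial $\prod_\sigma\mathrm{dist}(w,\sigma E)^2$ vanishes on $E$. By (7), applied to $U_1$ and $\alpha_1$, it also vanishes on $\tilde E$. Hence $\tilde E\subset\sigma E$ for some $\sigma$, and by symmetry equality holds.

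Both $\ell$ and $\tilde\ell$ are injective. Therefore $m=\tilde m$, and an invertible linear map carries one set of linear parts to the other. Adding a translation makes $\tilde v=v$.

**Step 3: the densities.** In these coordinates, (7) and Lemma 8 show that $U_b$ is $R$-linear. By continuity, (6) gives $\mathcal T(\alpha\cdot\beta_b)=\tilde{\mathcal T}(U_b\alpha)$ for all $\alpha\in\mathcal V$. Taking $\alpha=\varphi\alpha_a$ with $\varphi$ homogeneous, and comparing coefficients, gives
$$\tau\big(\varphi\rho_{a,b}^{(e)}\big)=\tilde\tau\big(\varphi\tilde\rho_{a,b}^{(e)}\big)\qquad\text{for all }e.$$
The case $a=b=1$, $e=0$ shows that $\tau=\gamma\tilde\tau$ on single polynomials, for a constant $\gamma>0$.

Now take $\varphi=\gamma\rho^{(e)}_{a,b}-\tilde\rho^{(e)}_{a,b}$. Then $\tilde\tau(\varphi^2)=0$, so $\varphi=0$ by (3). Analytic continuation gives $\tilde\rho_{a,b}=\gamma\rho_{a,b}$ everywhere. Both $\rho_{1,1}$ and $\tilde\rho_{1,1}$ integrate to one, so $\gamma=1$. ∎

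**Conclusion of the proof of Theorem 5.** Fix the coordinates given by Lemma 11 with $t_0=N=0$. For tests at time $t_0+NM$, the conclusion of the lemma is its hypothesis with $N+1$ in place of $N$. Induction from $N=0$ shows that
$$\big(y_{1:t_0},\ z_{t_0+1:t_0+NM},\ y_{>t_0+NM}\big)\ \text{ has the same law in both models, for all }t_0,N.\tag{8}$$
Taking $t_0=0$ proves the theorem. ∎

## Appendix B. Proof of Theorem 3

### B.1 Gaussian SDSs satisfy (a1) and (a2)

**Assumption (a1).** Positivity is immediate. Fix a regime path, and let $H$ be the sum of its Gaussian transition quadratic forms. The means grow at most linearly, so for real arguments and each $\eta>0$,
$$H+\eta|z_{1:M}|^2\ge c|z_{1:T}|^2-C .$$
By Cauchy's estimates, an imaginary shift of size $\delta$ changes $H$ by at most $C\delta(1+|z_{1:T}|^2)$. Taking $\delta$ small and summing over paths gives both bounds.

**Assumption (a2).** Nondegeneracy is preserved under right multiplication by an invertible matrix series in $u'$, since this acts invertibly on jets.

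Let $P^{[i]}(u_{1:i};u'_{1:i})$ be the product of the first $i$ factors of $P$, with $u_{i+1}=\dots=u_M=0$. We show by induction that it is nondegenerate, starting from $P^{[0]}=I$.

The $i$th factor has centred history $w=(u_i,0,\dots,0,u'_{1:i-1})$. Let $w^0$ be this history at $u_i=0$. Its $l$th Gaussian density equals
$$r_l(w)\,e^{u_i'\cdot\theta_l(w)}\,\mathcal N\big(v+u_i'\mid\mu_l(w^0),\Sigma_l\big),$$
where $r_l(w^0)=1$ and $\theta_l(w)=\Sigma_l^{-1}(\mu_l(w)-\mu_l(w^0))$. The last factor is a unit that depends only on $u'$, so we may remove it.

In what remains, a term of degree $j$ in $u_i'$ has degree at least $j$ in $u_i$. The coefficient matrix of order $e$ is therefore block triangular in these two degrees. Its $j$th diagonal block is the coefficient matrix, of order $e-j$ in the other variables, of
$$\big(P^{[i-1]}\otimes I\big)\big(Q(w^0)\otimes I\big)\,\mathrm{diag}_l(S_{l,j}).$$
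Here $S_{l,j}$ is the matrix of coefficients, in $(u_i,u_i')$, of
$$\frac1{j!}\Big(u_i'\cdot\Sigma_l^{-1}\frac{\partial\mu_l}{\partial z_{t-M}}(w^0)\,u_i\Big)^j .$$
Up to diagonal scaling and transposition, $S_{l,j}$ is a symmetric power of a matrix that is invertible by (m3). So the last two factors are invertible matrix series in $u'_{1:i-1}$. By the induction hypothesis, each diagonal block is invertible. Since $P^{[M]}=P$, this proves (a2).

### B.2 Completeness

**Lemma 12.** Let $\psi$ be measurable with at most exponential growth. If $\mathbb E[\psi(z_t)\mid y_{1:t-1}]=0$ for all $t>M$, then $\psi=0$ almost everywhere.

*Proof.* We may take $\psi$ real. Use the modules of Lemma 9 for $\mathcal A_{0,0}$, and put
$$\beta_\psi(z)=\int p(z;z')\,\mathbf 1\,\psi(z')\,dz'.$$
The hypothesis and (5) give $\beta_\psi\in\mathcal W$. Hence
$$\alpha\cdot\beta_\psi=0\qquad(\alpha\in\mathcal V).\tag{9}$$

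Next append the single factor $e^{\mathrm i\lambda g(z_{t+1})}$ to a past test. As in Step 1 of Lemma 9, the coefficients of $\mathcal T_{u_1}(\alpha p)$ lie in $\mathcal V$, as series in $u_{2:M+1}$. Here $\mathcal T_{u_1}$ is the corner series in $u_1$ alone. This holds for messages $\alpha$, and by continuity for all $\alpha\in\mathcal V$.

These coefficients have zero dot product with $\mathcal W$. Replace $\alpha$ by $\varphi(u_1)\alpha$, and apply Lemma 7(ii) to each Taylor coefficient in the other variables. This gives
$$\alpha(u_{1:M})\,p(u_{1:M};u_{M+1})\,\beta(u_{2:M+1})=0\qquad(\alpha\in\mathcal V,\ \beta\in\mathcal W).\tag{10}$$

Set $u_2=\dots=u_M=0$, and write $\xi=u_1$ and $\xi'=u_{M+1}$. Then $p$ becomes $P^{[1]}(\xi;\xi')$. Since $R$ is local, $\mathcal V$ and $\mathcal W$ are free direct summands, of ranks $r$ and $K-r$ say. They restrict to direct summands
$$\mathcal V_0\subset\mathbb R[[\xi]]^K,\qquad \mathcal W_0\subset\mathbb R[[\xi']]^K$$
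of the same ranks. Let $\mathcal U$ be the annihilator of $\mathcal W_0$ under the dot product. It is a direct summand of rank $r$, so $\dim\mathrm{jet}_e\,\mathcal U=r\binom{m+e}{e}$.

Let $\mathcal G_e$ be the space of vector functions whose $l$th entry is $\mathcal N(v+\xi'\mid\mu_l(o),\Sigma_l)$ times a polynomial of degree at most $e$. Each such function is determined by its $e$-jet. Define
$$\mathcal H_e=\mathrm{span}\big\{\partial_\xi^\nu\big(\alpha P^{[1]}\big)\big|_{\xi=0}:\ \alpha\in\mathcal V_0,\ |\nu|\le e\big\}.$$
By (1) and (10), $\mathcal H_e\subset\mathcal G_e\cap\mathcal U$.

The functionals $\beta\mapsto\partial^\nu(\alpha\cdot\beta)(0)$ used here span a space of dimension $r\binom{m+e}{e}$. Since $P^{[1]}$ is nondegenerate, $\mathcal H_e$ has this dimension too. Hence $\mathcal H_e=\mathcal G_e\cap\mathcal U$. In particular, $\bigcup_e\mathcal H_e$ is closed under multiplication by polynomials.

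This union contains $\pi(o)P^{[1]}(0;\xi')$, whose entries sum to a positive combination $\omega$ of Gaussian densities. Differentiating (9) in $\xi$ shows that
$$\int(H\cdot\mathbf 1)(\xi')\,\psi(v+\xi')\,d\xi'=0\qquad\text{for every }H\in\textstyle\bigcup_e\mathcal H_e .$$
Thus all moments of $\omega(\xi')\psi(v+\xi')$ vanish. This function has Gaussian decay, so its Fourier transform is entire and therefore zero. ∎

### B.3 The noise

Let $\Phi_T$ be the characteristic function of $y_{1:T}$. By (a1), it is entire of order at most two. The characteristic functions of the two noises are nonzero near the origin. Cancelling them gives, near the origin,
$$\Phi_T(\omega_{1:T})=\tilde\Phi_T(\omega_{1:T})\prod_{t=1}^Tr(\omega_t),\qquad r=\Phi_1/\tilde\Phi_1.\tag{11}$$

Fix a real vector $\zeta$. The function $\lambda\mapsto r(\lambda\zeta)$ is meromorphic. Suppose that it vanishes at $\lambda_0\in\mathbb C$. Continuing (11) gives $\Phi_T(\omega_{1:T-1},\lambda_0\zeta)=0$ for all $T$, first for small $\omega_{1:T-1}$ and then for all $\omega_{1:T-1}$. This says that
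$$\mathbb E\big[e^{\mathrm i\lambda_0\zeta\cdot f(z_T)}\mid y_{1:T-1}\big]=0\qquad\text{for all }T,$$
which contradicts Lemma 12. By symmetry there are no poles either.

By Hadamard's factorisation theorem, $r(\lambda\zeta)$ is the exponential of a polynomial in $\lambda$ of degree at most two. This holds for every $\zeta$, so
$$\log r(\omega)=-\mathrm i\,c\cdot\omega+\chi(\omega),$$
where $c=\mathbb E\tilde y_1-\mathbb Ey_1$ and $\chi$ is a real quadratic form. Move $c$ from $\tilde f$ into $\tilde\varepsilon_t$. Then (11) holds everywhere with $r=e^\chi$.

Suppose that $\chi\ne0$. Choose $\zeta$ as in Appendix A.2 with $\chi(\zeta)\ne0$. After exchanging the models if necessary, $\chi(\zeta)<0$. Then $\Phi_M(\lambda\kappa_1\zeta,\dots,\lambda\kappa_M\zeta)$ decays faster than any power of $\lambda$. However, its expansion contains the nonzero coefficient $\tau(1)\rho_{1,1}(o)$.

Hence $\chi=0$, and the signals $y$ and $\tilde y$ have the same law. The characteristic functions of the noises agree wherever $\Phi_1\ne0$. This set is dense, so the noise laws agree.

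### B.4 Conclusion

Theorem 5 now gives $m=\tilde m$, $M=\tilde M$ and statement 1. We work in the aligned coordinates.

**The decoder.** Let $a$ be a bounded function of $(y_{1:t},z_{t+1:t+M})$. Applying (8) with $N=1$ and then with $N=2$ gives
$$\mathbb E[a\,f(z_{t+M+1})]=\tilde{\mathbb E}[a\,\tilde f(z_{t+M+1})]=\mathbb E[a\,\tilde f(z_{t+M+1})].$$
Lemma 12 therefore applies to each coordinate of $f-\tilde f$. By continuity, $f=\tilde f$ everywhere. Together with Appendix B.3, this proves statement 2.

**The regimes.** The conditional density of $z_t$ given $z_{1:t-1}$ is a finite Gaussian mixture with analytic weights. By (m1), each regime $k$ has, at some time $t$, a weight that is positive for almost every history.

Distinct Gaussian densities are linearly independent (Yakowitz and Spragins, 1968). So $(\mu_k,\Sigma_k)$ agrees with some fixed $(\tilde\mu_l,\tilde\Sigma_l)$ on a set of positive measure, and hence everywhere by analyticity. Exchanging the models and using distinctness gives a bijection of regimes. This proves $K=\tilde K$ and statement 3.

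**The switching matrix.** If $Q$ is constant, the density of $z_{1:T}$ is
$$\sum_{s\in[K]^{T-M}}\omega_s(z_{1:M})\prod_{t=M+1}^T\mathcal N\big(z_t\mid\mu_{s_t}(z_{t-M:t-1}),\Sigma_{s_t}\big),$$
where $\omega_s$ is the joint density of $z_{1:M}$ and $s_{M+1:T}=s$.

For almost every history, the $K$ Gaussians at time $T$ are distinct. Their coefficients thus agree in the two models almost everywhere, and by continuity everywhere. Repeating this at times $T-1,\dots,M+1$ gives $\omega_s=\tilde\omega_s$. The regime sequences therefore have the same law. Every regime is visited, so $Q=\tilde Q$. ∎

## Appendix C. Proof of Proposition 2

Put $\alpha_j=\zeta\cdot a_j$. By Fubini's theorem, it suffices to prove (f1)–(f3) for almost all hidden weights and almost all $(\alpha_j)$.

For almost all hidden weights, the differences of slopes within units span the dual of $\mathbb R^m$, so no cell contains a line. Generic biases exclude overdetermined ties. Each vertex is therefore defined by exactly $m$ independent tie equations.

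In suitable linear coordinates at a vertex, $g-g(v)$ is then a sum of functions
$$\pm\max(0,\xi_1,\dots,\xi_r)+\theta\cdot\xi$$
on disjoint blocks of variables that together exhaust the $m$ coordinates. In particular, the linear parts at the vertex are distinct and affinely span the dual space.

**Condition (f3), given (f1).** For $\eta$ in the open simplex, put $\eta_0=1-\sum_{i\ge1}\eta_i$. Summing over the $r+1$ cones gives
$$\int_{\mathbb R^r}e^{\eta\cdot\xi-\max(0,\xi_1,\dots,\xi_r)}\,d\xi=\sum_{i=0}^r\frac{\eta_i}{\eta_0\eta_1\cdots\eta_r}=\frac1{\eta_0\eta_1\cdots\eta_r}.$$
A linear term translates this rational function. The opposite sign of the maximum is handled by homogeneity of $L_C$.

By (f1), $G_v$ has no pole at $0$. Multiplying over blocks gives
$$G_v(\eta)=G_v(0)\prod_i(1-\nu_i\cdot\eta)^{-1},$$
where $G_v(0)\ne0$ and the vectors $\nu_i$ span $\mathbb R^m$. The product is the moment generating function of $\sum_iE_i\nu_i$, with independent standard exponential variables $E_i$. This random vector has a density.

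**Conditions (f1)–(f2) for maxout networks.** Adding one vector $w$ to all slopes $w_{1i}$ of the first unit preserves the complex and adds $\alpha_1w\cdot z$ to $g$. Condition (f1) therefore holds for almost every $w$.

At each vertex, the affine maps that permute the linear parts form a finite group. Each nonidentity element fixes only a proper affine subspace. After almost every translation of the linear parts, none of these elements fixes the origin. This proves (f2).

**Conditions (f1)–(f2) for Leaky ReLU networks.** The map from $z$ to the hidden layer is injective, so (f1) holds for almost every $(\alpha_j)$.

At a vertex, let $I$ index the $m$ units with zero pre-activation. Use the coordinates $\xi_i=\tfrac12(1-\gamma)\alpha_i\,w_i\cdot u$ for $i\in I$. The linear parts are
$$\sum_{i\in I}(\theta_i\pm1)\xi_i,\qquad\theta_i=\frac{1+\gamma}{1-\gamma}+\frac{q_i}{\alpha_i},$$
where $q_i$ is a linear form in $(\alpha_j)_{j\notin I}$. This form is nonzero, because $H>m$ and any $m$ of the $w_j$ are independent. For almost every $(\alpha_j)$, the numbers $|\theta_i|$ are thus distinct and nonzero.

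The linear parts are the vertices of a cube. A linear map that permutes them is a signed permutation of the $\xi_i$ and fixes the centre $\sum_i\theta_i\xi_i$. It must therefore be the identity. ∎
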